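# Max-Min SINR Power Control Over a Delayed Backhaul—A 0 dB Threshold and a Majority Law for Smooth Protocols

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies how much backhaul delay can be tolerated by max-min weighted signal-to-interference-plus-noise ratio (SINR) power control, with fixed beamformers, irreducible interference and per-cell power constraints. We first examine the normalized iteration of Cai, Quek, Tan and Low, whose asynchronous convergence they left open. It converges globally under total asynchrony if no interference-to-noise ratio at the optimum exceeds 0 dB. At every higher level, there are three-cell networks in which one link, late by one slot, causes an arbitrarily large permanent loss. We then examine all smooth time-invariant protocols that use SINR measurements to track the optimum, with any finite memory and message dimension. Suppose that exactly one cell is at its power limit, and let $\Lambda$ be its share of the optimal dual variable. If $\Lambda<1/2$, every such protocol is unstable under long constant delays. Moreover, tolerating time-varying delays of up to $D$ slots forces a linearized settling time of order $D$, even when the actual delays are at most one slot, and this order is achievable. If $\Lambda>1/2$, a single protocol is locally stable under all bounded delays.**

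***Index Terms*—Asynchronous algorithms, backhaul delay, lower bounds, Perron-Frobenius theory, power control.**

## I. Introduction

BASE stations in a coordinated multipoint network learn about one another in two ways. Interference reaches them over the air almost at once, while coordination messages cross a backhaul and arrive later. A coordinated power update therefore combines information of different ages.

This paper asks what that mismatch costs in the max-min weighted SINR problem. Cai, Quek, Tan and Low [1] solved the power control problem with multiple constraints by nonlinear Perron-Frobenius theory [2]. Their Algorithm 1 takes a distributed power control (DPC) step and then rescales all powers by the smallest of the normalization factors exchanged between the cells. They proved geometric convergence for synchronous updates and left asynchronous coordination open. Normalized iterations of this kind remain a standard tool [3]–[5]. The general guarantees that we know for them assume a common, current normalization.

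Asynchrony is well understood when the SINR targets are fixed. Yates [6] proved totally asynchronous convergence for standard interference functions. Larger classes and convergence rates were obtained in [7], [8]. Sung and Wong [9] gave an asynchronous cooperative algorithm for balancing carrier-to-interference ratios, and Lubachevsky and Mitra [10] computed a Perron vector asynchronously when its eigenvalue is known. In the present problem, the common target is unknown and is set by a power budget that must be met exactly. This adds a negative feedback loop through the backhaul, which those results do not cover.

Known negative results have a different scope. The Chazan-Miranker criterion [11], [12] tests one given linear iteration. Delay conditions for particular families of algorithms are known in congestion control [13], [14] and for momentum methods [15]. The delay limits of [16] apply to all linear controllers, but arise from unstable plant poles, and an interference channel has no dynamics of its own. We know of no earlier delay lower bound for max-min SINR power control that applies to protocols with arbitrary memory.

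Our first contribution answers the question of [1] for its Algorithm 1. Global asynchronous convergence holds whenever the interference-to-noise ratio (INR) at the optimum is at most 0 dB. No higher threshold is valid, and beyond it the loss is unbounded.

Our second contribution shows that no smooth redesign removes the obstruction. We consider time-invariant protocols that are driven by SINR measurements and are differentiable at their equilibrium, on networks with one tight constraint. Local stability under all bounded delays is possible if the tight cell holds more than half of the dual variable in [1, Sec. III-D]. It is impossible if that cell holds less than half. In the latter case, we determine the order of the slowdown needed to tolerate a given delay. The lower bounds come from a determinant identity that every such protocol satisfies.

Two earlier ideas underlie this argument. Hart and Mas-Colell [17] derived instability of a whole class of game dynamics from the information available to the players. Niederlinski's test [18], [19] detects instability of decentralized control from the sign of a steady-state determinant.

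Section II gives the model. Section III treats the normalized iteration, and Section IV treats general protocols. Section V works through an example, and Section VI concludes. The proofs are in the Appendix.

Our notation is as follows.

- Vectors and matrices are in boldface, and inequalities between them are entrywise.
- $\|\cdot\|$ is the maximum norm or the matrix norm that it induces.
- $\rho(\cdot)$ is the spectral radius, and $\mathbf 1$ is the all-ones vector.

## II. System Model

There are $L$ streams, partitioned into $J\ge2$ cells $\mathcal I_1,\dots,\mathcal I_J$. The beamformers are fixed. As in [1], the weighted SINR of stream $l$ at the power vector $\mathbf p$ is $p_l/f_l(\mathbf p)$, where

$$\mathbf f(\mathbf p):=\mathrm{diag}(\hat{\boldsymbol\beta})(\mathbf F\mathbf p+\mathbf n). \tag{1}$$

Here $\hat{\boldsymbol\beta}>\mathbf 0$ contains the priorities divided by the direct gains, and $\mathbf n>\mathbf 0$ is the noise. The cross-gain matrix $\mathbf F$ is nonnegative and irreducible, with zero diagonal. Cell $j$ has a budget $\bar P_j>0$ and a weight vector $\mathbf w_j$ that is positive on $\mathcal I_j$ and zero elsewhere. The problem is

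$$\max_{\mathbf p>\mathbf 0}\ \min_l\frac{p_l}{f_l(\mathbf p)}\quad\text{subject to}\quad \mathbf w_j^\top\mathbf p\le\bar P_j,\quad j=1,\dots,J. \tag{2}$$

Its value $\tau_*$ and solution $\mathbf p_*$ form the unique positive solution of

$$\mathbf p_*=\tau_*\mathbf f(\mathbf p_*),\qquad \max_j\ \mathbf w_j^\top\mathbf p_*/\bar P_j=1. \tag{3}$$

See [2] and [1, App. B]. That argument needs only that the constraints define a monotone norm, as they do here.

A cell is *tight* if it attains the maximum in (3). The *load* of cell $j$ is $s_j(\mathbf p):=\mathbf w_j^\top\mathbf f(\mathbf p)/\bar P_j$, the reciprocal of its normalization factor in [1]. Define

$$r:=\max_l\frac{(\mathbf F\mathbf p_*)_l}{n_l},\qquad A_{li}:=\frac{F_{li}\,p_{*i}}{(\mathbf F\mathbf p_*+\mathbf n)_l},\qquad a:=\|\mathbf A\|=\frac r{1+r}. \tag{4}$$

We call $r$ the INR of the network. For a tight cell $k$, let $c_l:=w_{kl}p_{*l}/\bar P_k$. Then $\mathbf c$ is a probability vector with support $\mathcal I_k$.

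In slot $t$, the information that cell $j$ holds about cell $i$ is $d_{ji}(t)$ slots old. The delays are nonnegative integers, and $d_{jj}(t)=0$. Time-varying delays may reorder messages, as in [12].

## III. The Normalized Iteration

Let $\mathcal T_j$ be the set of slots in which cell $j$ updates. A schedule is *admissible* if every $\mathcal T_j$ is infinite and $t-d_{ji}(t)\to\infty$ for all $i,j$. Unbounded delays are allowed. We set $\mathbf p(t)=\mathbf p(0)$ for $t<0$.

**Algorithm A:** Algorithm 1 of [1] with asynchronous coordination

1) Each cell computes $f_l(\mathbf p(t))$ for its streams from their SINRs, and broadcasts its load.

2) If $t\notin\mathcal T_j$, cell $j$ keeps its powers. Otherwise, it sets

$$p_l(t+1)=\frac{f_l(\mathbf p(t))}{\max_i s_i(\mathbf p(t-d_{ji}(t)))},\qquad l\in\mathcal I_j.$$

The next two theorems locate the threshold. We measure the error by $v(t):=\max_l\max\{p_l(t)/p_{*l},\ p_{*l}/p_l(t)\}$.

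**Theorem 1:** If $r\le1$, Algorithm A converges to $\mathbf p_*$ from every $\mathbf p(0)>\mathbf 0$ under every admissible schedule. If $r<1$, all cells update in every slot, and all delays are at most $D$, then

$$v(t)-1\le\left(\frac{2r}{1+r}\right)^{\lfloor t/(D+1)\rfloor}(v(0)-1). \tag{5}$$

*Proof:* See Appendix A. □

**Theorem 2:** For every $r>1$ and $P>1$, there is a network of three single-stream cells, with INR $r$ and $\tau_*=1$, that has the following property. Let all cells update in every slot, with $d_{31}(t)=1$ and all other delays zero. Start Algorithm A at full power, or anywhere in a certain open set of feasible powers whose closure contains $\mathbf p_*$. Then, in every sufficiently late slot,

$$\min_l\frac{p_l(t)}{f_l(\mathbf p(t))}\le\frac2{P(P+1)}. \tag{6}$$

*Proof:* See Appendix B. □

## IV. General Smooth Protocols

One might try to repair Algorithm A by damping, prediction, momentum or richer messages. This section determines what such changes can achieve. Throughout, exactly one cell $k$ is tight.

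### A. Protocols and Dual Weights

In a *protocol*, cell $j$ has a real state vector $\boldsymbol\xi_j$ of any finite dimension, whose coordinates include the logarithms of its powers. Its observation $\mathbf o_j(t)$ consists of $\boldsymbol\xi_j(t)$ and the measurements $\log f_l(\mathbf p(t))$, $l\in\mathcal I_j$. In every slot,

$$\boldsymbol\xi_j(t+1)=\Phi_j\big(\mathbf o_1(t-d_{j1}(t)),\dots,\mathbf o_J(t-d_{jJ}(t))\big). \tag{7}$$

Thus a cell may send everything that it knows to every other cell. The maps $\Phi_j$ may be designed with full knowledge of the nominal network.

**Definition 1:** A protocol is *smooth* for the network if it has a fixed point $\boldsymbol\xi_*$ with the following properties.

1) The maps $\Phi_j$ are continuously differentiable near the corresponding observations.

2) With zero delays, the Jacobian of the closed loop at $\boldsymbol\xi_*$ has spectral radius less than one.

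3) When the same maps are used with any noise vector sufficiently close to $\mathbf n$, the fixed point near $\boldsymbol\xi_*$ has the optimal powers for that noise vector.

By the implicit function theorem, the fixed point in 3) exists, is locally unique, and is differentiable in the noise. Condition 3) excludes protocols that merely store the answer.

From now on, $\boldsymbol\xi$, $\mathbf x$ and $\mathbf y$ denote the first-order deviations of the state, of $\log\mathbf p$ and of $\log\mathbf f$. The linearization of (7) is

$$\boldsymbol\xi_j(t+1)=\sum_i\big[\mathbf U_{ji}\boldsymbol\xi_i(t-d_{ji}(t))+\mathbf V_{ji}\mathbf y_i(t-d_{ji}(t))\big],\qquad \mathbf x=\mathbf C\boldsymbol\xi,\qquad \mathbf y=\mathbf A\mathbf x+\mathbf e. \tag{8}$$

Here $\mathbf y_i$ is the part of $\mathbf y$ in cell $i$, and $\mathbf C$ is block diagonal. A noise change $\delta\mathbf n$ enters through $e_l=\delta n_l/(\mathbf F\mathbf p_*+\mathbf n)_l$. The deviation of the logarithmic SINRs is $\mathbf x-\mathbf y$.

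Let $\boldsymbol\lambda$ be the entrywise product of the right and left Perron vectors of $\mathbf B_k:=\mathrm{diag}(\hat{\boldsymbol\beta})(\mathbf F+\mathbf n\mathbf w_k^\top/\bar P_k)$, scaled so that $\mathbf 1^\top\boldsymbol\lambda=1$. By [1, Sec. III-D], this is the optimal dual variable of the SINR constraints. Its entries are proportional to $p_{*l}q_{*l}/\hat\beta_l$, where $\mathbf q_*$ is the dual uplink power. Put

$$\Lambda_j:=\sum_{l\in\mathcal I_j}\lambda_l,\qquad \Lambda:=\Lambda_k .$$

**Lemma 1:** With $\kappa:=\boldsymbol\lambda^\top(\mathbf 1-\mathbf A\mathbf 1)>0$,

$$\boldsymbol\lambda^\top(\mathbf I-\mathbf A)=\kappa\,\mathbf c^\top. \tag{9}$$

For every smooth protocol and constant $\mathbf e$, the equilibrium of (8) satisfies $\mathbf x-\mathbf y=-\mathbf 1\boldsymbol\lambda^\top\mathbf e$.

*Proof:* See Appendix C. □

A smooth protocol *tolerates delay $D$* if there are $H$ and $\varrho<1$ such that every solution of (8) with $\mathbf e=\mathbf 0$ and delays at most $D$ obeys

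$$\|\boldsymbol\xi(t)\|\le H\varrho^t\max_{-D\le t'\le0}\|\boldsymbol\xi(t')\|,\qquad t\ge0.$$

To measure speed, start (8) at rest and apply a constant $\mathbf e$ from slot $0$ onward. Write the response as $\mathbf x(t)-\mathbf y(t)=\mathbf Z(t)\mathbf e$. The *settling time* is the accumulated SINR error on a fast backhaul,

$$R:=\sup\ \sum_{t\ge0}\big\|\mathbf Z(t)+\mathbf 1\boldsymbol\lambda^\top\big\|, \tag{10}$$

where the supremum is over patterns in which every delay is zero or one.

### B. Lower Bounds

**Theorem 3:** Suppose that $\Lambda<1/2$, and fix any smooth protocol. Give every link into or out of cell $k$ the constant delay $d$, and give the other links zero delay. For all sufficiently large $d$, the system (8) with $\mathbf e=\mathbf 0$ has a geometrically growing solution. The optimal fixed point is therefore unstable.

*Proof:* See Appendices C and D. □

A protocol can still be tuned to a known delay bound. The next theorem shows that it then pays for that bound even when the backhaul is fast.

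**Theorem 4:** Suppose that $\Lambda<1/2$. Every smooth protocol that tolerates delay $D\ge2$ has

$$R\ \ge\ \frac{1-2\Lambda}{12\pi r}\,(D+1). \tag{11}$$

*Proof:* See Appendix E. □

The bound does not involve the number of streams or the dimension of the state. Both proofs remain valid if cell $k$ is replaced by any cluster of cells that contains it, with $\Lambda$ the total weight of the cluster. Hence perfect links within such a cluster cannot remove the obstruction unless the cluster holds at least half of the dual weight.

The condition $\Lambda<1/2$ occurs just above 0 dB, and it is unavoidable in a large class of interference-limited networks.

**Corollary 1:**

(a) The networks of Theorem 2 have one tight cell and $\Lambda<1/2$. Thus, for every $r>1$, there is a network with INR $r$ on which no smooth protocol tolerates all delays.

(b) Let $J\ge3$, and let $F_{li}>0$ exactly when $l$ and $i$ belong to different cells. If all budgets are multiplied by a sufficiently large common factor, then $\Lambda<1/2$ whenever the tight cell is unique.

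*Proof:* See Appendix F. □

Part (b) covers mutually interfering cells that serve one stream each or use zero forcing within each cell.

### C. Matching Algorithm

The following variant of Algorithm A has two parameters $\theta,\eta\in(0,1)$. A cell does not need to know which constraint is tight, and feasible powers remain feasible.

**Algorithm B:** Coordinated power control with smoothed loads

1) Cell $j$ maintains and broadcasts $m_j(t+1)=(1-\eta)m_j(t)+\eta s_j(\mathbf p(t))$.

2) It forms $\hat m_j=\max_{i\ne j}m_i(t-d_{ji}(t))$ and sets, for $l\in\mathcal I_j$,

$$p_l(t+1)=\begin{cases}f_l(\mathbf p(t))/\hat m_j,&\text{if }\hat m_j>s_j(\mathbf p(t)),\\ (1-\theta)p_l(t)+\theta f_l(\mathbf p(t))/s_j(\mathbf p(t)),&\text{otherwise.}\end{cases}$$

**Theorem 5:** There are positive constants $\theta,\eta_0,H$, depending only on the network, for which the following hold.

(a) If $\Lambda>1/2$, Algorithm B with $\eta=\eta_0$ is smooth and tolerates every delay $D$.

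(b) For any $\Lambda$ and $D\ge1$, Algorithm B with $\eta=\eta_0/(D+1)$ is smooth, tolerates delay $D$, and has $R\le H(D+1)$.

(c) If $\Lambda>1/2$ and cell $k$ has one stream, then Algorithm A, with updates in every slot, is smooth and tolerates every delay $D$.

*Proof:* See Appendix G. □

Let $R_*(D)$ be the infimum of $R$ over smooth protocols that tolerate delay $D$. For each fixed network with one tight cell, Theorems 4 and 5 give

$$R_*(D)=\begin{cases}O(1),&\Lambda>1/2,\\ \Theta(D),&\Lambda<1/2.\end{cases} \tag{12}$$

Theorems 3 and 5(c) also establish an optimality property of the algorithm of [1]. If the tight cell has one stream and $\Lambda\ne1/2$, that algorithm tolerates all delays whenever any smooth protocol does.

## V. Numerical Example

Consider the network of Appendix B with budgets $(1,10,10)$ and

$$f_1=f_3=\tfrac13+\tfrac23p_2,\qquad f_2=\tfrac14+\tfrac1{12}p_1+\tfrac23p_3 .$$

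It has $\mathbf p_*=\mathbf 1$, $\tau_*=1$, $r=3$ and $\Lambda=1/3$. The table gives rounded iterates of Algorithm A from full power, with the link from cell 1 to cell 3 late by one slot.

| $t$ | 0 | 1 | 2 | 4 | 6 | 8 | 10 | 11 |
|---|---|---|---|---|---|---|---|---|
| $p_2$ | 10 | 1 | 1 | 1.62 | 2.70 | 4.47 | 10 | 0.06 |
| $p_3$ | 10 | 1 | 0.14 | 0.62 | 0.49 | 0.25 | 0.13 | 10 |
| minimum SINR | 0.143 | 1 | 0.143 | 0.439 | 0.228 | 0.076 | 0.019 | 0.009 |

The iteration reaches the optimum in one slot, and the stale load then drives it away. By Appendix B, the minimum SINR eventually stays at or below $1/70$, a loss of more than 18 dB. Uncoordinated transmission at full power loses only 8.5 dB.

## VI. Conclusion

The convergence guarantee for Algorithm 1 of [1] extends to asynchronous coordination up to an INR of exactly 0 dB. No smooth protocol has a higher threshold. On an individual network with one tight cell, the deciding quantity is that cell's share of the dual variable. A majority permits a design that is independent of the delay, while a minority forces a settling time proportional to the delay bound.

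The results of Section IV are local, and they depend on the class of protocols. They do not apply to vanishing step sizes, to receivers that measure noise separately from interference, or to synchronizers [20], which use sequence numbers to wait for the slowest link. For smooth protocols, we have not settled the case $\Lambda=1/2$ or the case of several tight cells. Asynchronous joint transmit beamforming, as in Algorithm 2 of [1], also remains open.

## Appendix

### A. Proof of Theorem 1

We use the nested-box method of [12], with an additional argument for $r=1$. Put $u_l=p_l/p_{*l}$ and

$$\hat f_l:=\frac{f_l(\mathbf p)}{f_l(\mathbf p_*)}=1+\sum_iA_{li}(u_i-1).$$

An update sets $u_l$ to $\hat f_l/\max_i(\tau_*s_i)$, with delayed loads in the denominator. By (3),

$$\tau_*s_i=\sum_l\frac{w_{il}p_{*l}}{\bar P_i}\hat f_l .$$

The coefficients sum to at most one, and to exactly one for a tight cell.

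Let $\varphi(v):=1-a+av$. Suppose that all the values $u_i$ on which an update depends lie in $[\underline v,\overline v]$, where $\underline v\le1\le\overline v$. Then its numerator and denominator both lie in $[\varphi(\underline v),\varphi(\overline v)]$. The new value therefore satisfies

$$\max\{u_l,1/u_l\}\le\varphi(\overline v)/\varphi(\underline v). \tag{13}$$

Define $h(v):=\varphi(v)/\varphi(1/v)=v(1+rv)/(v+r)$. For $r\le1\le v$,

$$h(v)-1=\frac{r(v+1)}{v+r}(v-1)\le\frac{2r}{1+r}(v-1). \tag{14}$$

In particular $h(v)\le v$, so the iterates stay in $[1/v(0),v(0)]$. With updates in every slot and delays at most $D$, a bound $v$ that holds from some slot onward improves to $h(v)$ after $D+1$ slots. This proves (5).

Now take any admissible schedule. Set $\bar u_l=\limsup_t u_l(t)$, and let

$$\overline v=\max\{1,\max_l\bar u_l\},\qquad \underline v=\min\{1,\min_l\liminf_t u_l(t)\}.$$

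Suppose that $v:=\max\{\overline v,1/\underline v\}>1$. Admissibility and (13) give

$$v\le\varphi(\overline v)/\varphi(\underline v)\le h(v)\le v .$$

Since $\varphi$ is strictly increasing, it follows that $\overline v=v$, $\underline v=1/v$ and $h(v)=v$.

The denominators have lower limit at least $\varphi(1/v)$. Hence any $l$ with $\bar u_l=v$ satisfies

$$\varphi(v)=v\varphi(1/v)\le1+\sum_iA_{li}(\bar u_i-1)\le\varphi(v).$$

This forces $\bar u_i=v$ whenever $A_{li}>0$. By irreducibility, $\bar u_l=v$ for every $l$.

Finally, take $l$ in a tight cell. That cell's own load is current, so its denominator is at least $c_l\hat f_l+(1-c_l)(\varphi(1/v)-o(1))$. The resulting bound on $u_l$ is nondecreasing in $\hat f_l$. Since $c_l>0$,

$$\bar u_l\le\frac{\varphi(v)}{c_l\varphi(v)+(1-c_l)\varphi(1/v)}<h(v)=v.$$

This contradiction shows that $v=1$. □

### B. Proof of Theorem 2

Let $a=r/(1+r)$ and choose $b\in(1/2,a)$. Take unit direct gains, priorities and weights, budgets $(1,P,P)$, and

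$$f_1=f_3=1-b+bp_2,\qquad f_2=1-a+(a-b)p_1+bp_3. \tag{15}$$

The cross-gain matrix is irreducible, $\mathbf p_*=\mathbf 1$, $\tau_*=1$, and only cell 1 is tight. The largest INR is that of stream 2, which equals $r$. Writing $f_l(t)$ for $f_l(\mathbf p(t))$, the updates are

$$p_1(t+1)=\min\Big\{1,\frac{Pf_1(t)}{f_2(t)}\Big\},\qquad p_2(t+1)=\min\Big\{\frac{f_2(t)}{f_1(t)},P\Big\},$$

$$p_3(t+1)=\min\Big\{\frac{f_1(t)}{f_1(t-1)},\frac{Pf_1(t)}{f_2(t)},P\Big\}.$$

In this proof, let $\varphi(v)=1-b+bv$ and $v^+=\min\{P,\varphi(v)/\varphi(1/v)\}$. Since $b>1/2$, the ratio $\varphi(v)/(v\varphi(1/v))$ is increasing and exceeds one for $v>1$. Repeating $v\mapsto v^+$ therefore reaches $P$ in finitely many steps from any $v\in(1,P]$.

For such $v$, call slot $t$

- *$v$-high* if $p_1(t)\le1$, $p_2(t)\ge v$, $p_3(t)\le1/v$ and $p_2(t-1)\le1/v$;
- *$v$-low* if $p_1(t)=1$, $p_2(t)\le1/v$, $p_3(t)\ge v$ and $p_2(t-1)\ge v$.

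If $t$ is $v$-high, then $f_1(t)\ge\varphi(v)$, while $f_2(t)$ and $f_1(t-1)$ are at most $\varphi(1/v)$. Thus $p_1(t+1)=1$, $p_2(t+1)\le1/v^+$ and $p_3(t+1)\ge v^+$. In particular, $t+1$ is $v$-low.

It follows that $f_1(t+1)\le\varphi(1/v)$, while $f_2(t+1)$ and $f_1(t)$ are at least $\varphi(v)$. Thus $p_2(t+2)\ge v^+$ and $p_3(t+2)\le1/v^+$, so $t+2$ is $v^+$-high.

Once a high slot occurs, the slots therefore eventually alternate between $P$-high and $P$-low. Stream 3 in a $P$-high slot, and stream 2 in a $P$-low slot, has SINR at most $1/(P\varphi(P))\le2/(P(P+1))$.

It remains to reach a high slot. Suppose that $p_1(0)<1$, $1<p_2(0)<P$ and $p_3(0)<1$. Then $p_1(1)=p_3(1)=1>p_2(1)$, and hence $p_2(2)>1>p_3(2)$. So slot 2 is $v$-high for some $v>1$.

From full power, we get $\mathbf p(1)=\mathbf 1$ and $\mathbf p(2)=(1,1,1/\varphi(P))^\top$. Then $p_1(3)=p_3(3)=1>p_2(3)$ and $p_2(4)>1>p_3(4)$. So slot 4 is $v$-high for some $v>1$. □

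### C. Proof of Lemma 1 and a Determinant Identity

*Proof of Lemma 1:* By (3), $\tau_*\mathbf B_k\mathbf p_*=\mathbf p_*$. Hence

$$\tau_*\,\mathrm{diag}(\mathbf p_*)^{-1}\mathbf B_k\,\mathrm{diag}(\mathbf p_*)=\mathbf A+(\mathbf 1-\mathbf A\mathbf 1)\mathbf c^\top$$

is a stochastic matrix with stationary vector $\boldsymbol\lambda$. This is (9).

For nearby noise vectors, the fixed point has optimal powers. Its weighted SINRs are equal, and constraint $k$ stays tight because the others stay slack. Differentiating gives $\mathbf x-\mathbf y=(\mathbf I-\mathbf A)\mathbf x-\mathbf e=\gamma\mathbf 1$ for a scalar $\gamma$, and $\mathbf c^\top\mathbf x=0$. Multiplying by $\boldsymbol\lambda^\top$ and using (9) yields $\gamma=-\boldsymbol\lambda^\top\mathbf e$. □

For $g_1,g_2\in\mathbb C$, form $\mathbf U(g_1,g_2)$ from the block matrix $(\mathbf U_{ji})$ by multiplying $\mathbf U_{jk}$ by $g_1$ and $\mathbf U_{kj}$ by $g_2$, for all $j\ne k$. Define $\mathbf V(g_1,g_2)$ in the same way, and put

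$$\mathbf M(g_1,g_2):=\mathbf U(g_1,g_2)+\mathbf V(g_1,g_2)\mathbf A\mathbf C,\qquad \chi(z;g_1,g_2):=\det(z\mathbf I-\mathbf M(g_1,g_2)).$$

When $\chi(z;g,g)\ne0$, the transfer matrix from $\mathbf e$ to $\mathbf x-\mathbf y$ with these multipliers is

$$\mathbf W(z;g):=(\mathbf I-\mathbf A)\mathbf C(z\mathbf I-\mathbf M(g,g))^{-1}\mathbf V(g,g)-\mathbf I .$$

Lemma 1 says that $\mathbf W(1;1)=-\mathbf 1\boldsymbol\lambda^\top$.

For $|\zeta|=1$, let $\mathbf S$ be the diagonal matrix with entries $1$ on $\mathcal I_k$ and $\zeta$ elsewhere. Define

$$\mathbf A_\zeta:=\mathbf S^{-1}\mathbf A\mathbf S,\qquad \mathbf N_\zeta:=\mathbf I-(\mathbf I-\mathbf A)(\mathbf I-\mathbf A_\zeta)^{-1}.$$

The inverse exists because $\|\mathbf A_\zeta\|=a<1$. The next lemma moves opposite phase shifts on the two backhaul directions into the radio channel, where their effect can be computed.

**Lemma 2:** If $\chi(z;g,g)\ne0$ and $|\zeta|=1$, then

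$$\chi(z;\zeta g,\zeta^{-1}g)=\chi(z;g,g)\det\big(\mathbf I+\mathbf N_\zeta\mathbf W(z;g)\big). \tag{16}$$

Moreover,

$$\|\mathbf N_\zeta\|\le2r,\qquad \boldsymbol\lambda^\top\mathbf N_\zeta=\boldsymbol\lambda^\top(\mathbf I-\mathbf S),\qquad \det(\mathbf I-\mathbf N_\zeta\mathbf 1\boldsymbol\lambda^\top)=\Lambda+(1-\Lambda)\zeta. \tag{17}$$

In particular, every smooth protocol satisfies

$$\chi(1;\zeta,\zeta^{-1})=\chi(1;1,1)\,\big(\Lambda+(1-\Lambda)\zeta\big). \tag{18}$$

*Proof:* Let $\tilde{\mathbf S}$ multiply the state of cell $k$ by $1$ and the other states by $\zeta$. Then $\mathbf C\tilde{\mathbf S}=\mathbf S\mathbf C$, and

$$\mathbf U(\zeta g,\zeta^{-1}g)=\tilde{\mathbf S}\mathbf U(g,g)\tilde{\mathbf S}^{-1},\qquad \mathbf V(\zeta g,\zeta^{-1}g)=\tilde{\mathbf S}\mathbf V(g,g)\mathbf S^{-1}.$$

Hence $\mathbf M(\zeta g,\zeta^{-1}g)$ is similar to $\mathbf M(g,g)+\mathbf V(g,g)(\mathbf A_\zeta-\mathbf A)\mathbf C$. By Sylvester's determinant identity,

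$$\frac{\chi(z;\zeta g,\zeta^{-1}g)}{\chi(z;g,g)}=\det\big(\mathbf I-(\mathbf A_\zeta-\mathbf A)(\mathbf I-\mathbf A)^{-1}(\mathbf I+\mathbf W)\big).$$

Put $\boldsymbol\Gamma=(\mathbf I-\mathbf A_\zeta)(\mathbf I-\mathbf A)^{-1}$. The matrix on the right is

$$\mathbf I-(\mathbf I-\boldsymbol\Gamma)(\mathbf I+\mathbf W)=\boldsymbol\Gamma(\mathbf I+\mathbf N_\zeta\mathbf W).$$

Since $\mathbf A_\zeta$ is similar to $\mathbf A$, we have $\det\boldsymbol\Gamma=1$. This proves (16).

Next, $\mathbf N_\zeta=(\mathbf A-\mathbf A_\zeta)(\mathbf I-\mathbf A_\zeta)^{-1}$ has norm at most $2a/(1-a)=2r$. Since $\mathbf c^\top\mathbf S^{-1}=\mathbf c^\top$, two applications of (9) give

$$\boldsymbol\lambda^\top(\mathbf I-\mathbf A)(\mathbf I-\mathbf A_\zeta)^{-1}=\kappa\,\mathbf c^\top\mathbf S^{-1}(\mathbf I-\mathbf A)^{-1}\mathbf S=\boldsymbol\lambda^\top\mathbf S .$$

This is the second claim in (17). The determinant in the third claim equals $1-\boldsymbol\lambda^\top\mathbf N_\zeta\mathbf 1=\boldsymbol\lambda^\top\mathbf S\mathbf 1$. Taking $z=g=1$ in (16) gives (18). □

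### D. Proof of Theorem 3

The real matrix $\mathbf M(1,1)$ has spectral radius less than one, so $\chi(1;1,1)>0$. By (18),

$$\chi(1;-1,-1)=(2\Lambda-1)\chi(1;1,1)<0.$$

Thus $\mathbf M(-1,-1)$ has a real eigenvalue greater than one. By continuity, there is $\varrho\in(0,1)$ with

$$\rho(\mathbf M(\varrho,\varrho))<1<\rho(\mathbf M(-\varrho,-\varrho)).$$

Moving along the circle of radius $\varrho$, we find $g_0$ and $z_0$ with $|g_0|=\varrho$, $|z_0|=1$ and $\chi(z_0;g_0,g_0)=0$. The polynomial $g\mapsto\chi(z_0;g,g)$ is not identically zero, since it does not vanish at $g=1$.

For each $d$, choose $\omega_d$ with $e^{-\omega_d}=g_0z_0^d$ and $|\mathrm{Im}\,\omega_d|\le\pi$. These numbers are bounded, and $\mathrm{Re}\,\omega_d=\log(1/\varrho)>0$. Substitute $z=z_0e^{(\omega_d+\omega)/d}$, so that $z^{-d}=g_0e^{-\omega}$. As $d\to\infty$,

$$\chi(z;z^{-d},z^{-d})\longrightarrow\chi(z_0;g_0e^{-\omega},g_0e^{-\omega})$$

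uniformly for $\omega$ in compact sets. The limit has an isolated zero at $\omega=0$. By Hurwitz's theorem, for all large $d$ the left side has a zero with $|\omega|<\log(1/\varrho)$. The corresponding $z$ has $|z|>1$.

If $\boldsymbol\xi_0$ is an eigenvector of $\mathbf M(z^{-d},z^{-d})$ for this $z$, then $z^t\boldsymbol\xi_0$ solves (8). Its real and imaginary parts are real solutions, and at least one of them grows geometrically. □

### E. Proof of Theorem 4

We first average over delay patterns. This step is the familiar fact that uniform stability of a set of matrices passes to its convex hull [21].

In each slot, give all links out of cell $k$ one random delay and all links into cell $k$ another. Draw these independently of each other and of the past, from distributions $q_1,q_2$ on $\{0,\dots,D\}$. The other delays are zero. The mean of (8) obeys a time-invariant recursion, with characteristic function $\chi(z;\hat q_1(z),\hat q_2(z))$, where $\hat q_i(z)=\sum_dq_i(d)z^{-d}$. The protocol tolerates delay $D$, so every unforced mean solution decays. Hence this function has no zero with $|z|=1$.

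Fix $z_1=e^{2\pi\mathrm i/(D+1)}$ and $g=(1+z_1^{-1})/2$. As $q_i$ varies, $\hat q_i(z_1)$ fills the regular polygon whose vertices are the $(D+1)$th roots of unity. That polygon contains the closed disk of radius $\cos(\pi/(D+1))=|g|$. Therefore

$$\chi(z_1;g_1,g_2)\ne0\qquad\text{whenever }|g_1|,|g_2|\le|g|. \tag{19}$$

Shrinking $g$ to zero shows that the loop $\zeta\mapsto\chi(z_1;\zeta g,\zeta^{-1}g)$, $|\zeta|=1$, has winding number zero about the origin.

We now compute the same winding number from Lemma 2. Put $\delta=1-2\Lambda$ and $\boldsymbol\Delta=\mathbf W(z_1;g)+\mathbf 1\boldsymbol\lambda^\top$. Since $|\Lambda+(1-\Lambda)\zeta|\ge\delta$, we may define

$$\mathbf Q_\zeta:=(\mathbf I-\mathbf N_\zeta\mathbf 1\boldsymbol\lambda^\top)^{-1}\mathbf N_\zeta=\mathbf N_\zeta+\frac{\mathbf N_\zeta\mathbf 1\,\boldsymbol\lambda^\top(\mathbf I-\mathbf S)}{\Lambda+(1-\Lambda)\zeta}.$$

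By (17), $\|\mathbf Q_\zeta\|\le2r\,(1+2(1-\Lambda)/\delta)\le6r/\delta$. By (16) and (17),

$$\chi(z_1;\zeta g,\zeta^{-1}g)=\chi(z_1;g,g)\,\big(\Lambda+(1-\Lambda)\zeta\big)\det(\mathbf I+\mathbf Q_\zeta\boldsymbol\Delta).$$

The middle factor has winding number one, because $\Lambda<1-\Lambda$. If $\|\boldsymbol\Delta\|<\delta/(6r)$, the last factor has winding number zero, as is seen by shrinking $\boldsymbol\Delta$ to zero. The product would then have winding number one, a contradiction. Hence

$$\|\boldsymbol\Delta\|\ge\delta/(6r). \tag{20}$$

Finally, we bound $\boldsymbol\Delta$ by $R$, which we may assume finite. Let $q_1$ and $q_2$ be uniform on $\{0,1\}$. Taking $z$-transforms of the mean step response gives, for large $|z|$,

$$\mathbf W\Big(z;\frac{1+z^{-1}}2\Big)+\mathbf 1\boldsymbol\lambda^\top=(1-z^{-1})\sum_{t\ge0}z^{-t}\,\mathbb E\big[\mathbf Z(t)+\mathbf 1\boldsymbol\lambda^\top\big].$$

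The norms of the coefficients in the series sum to at most $R$. The right side is thus analytic on $|z|>1$ and continuous on $|z|\ge1$. The left side is rational, and it is continuous at $z_1$ by (19). So the identity holds at $z_1$, and

$$\|\boldsymbol\Delta\|\le|1-z_1^{-1}|\,R\le\frac{2\pi R}{D+1}.$$

Together with (20), this proves (11). □

### F. Proof of Corollary 1

Write $K=\mathcal I_k$, let $O$ be its complement, and use these letters to index blocks. If $K$ is a single stream, the columns of (9) in $O$ give $\boldsymbol\lambda_O^\top(\mathbf I-\mathbf A_{OO})=\Lambda\mathbf A_{KO}$. Hence

$$\mathbf A_{KO}(\mathbf I-\mathbf A_{OO})^{-1}\mathbf 1=(1-\Lambda)/\Lambda. \tag{21}$$

(a) In the network (15), $\mathbf A_{OO}\mathbf 1=b\mathbf 1$ and $\mathbf A_{KO}\mathbf 1=b$. The left side of (21) is $b/(1-b)$, so $\Lambda=1-b<1/2$. Theorem 3 applies.

(b) The value $\tau_*$ does not decrease as the budgets grow, and $p_{*l}\ge\tau_*\hat\beta_lF_{li}p_{*i}$. By irreducibility, all ratios of optimal powers stay bounded. Some constraint is tight, so all powers tend to infinity. Consequently $\mathbf A\mathbf 1\to\mathbf 1$ and $\kappa\to0$. Also, there is a fixed $\epsilon>0$ with $A_{li}\ge\epsilon$ whenever $l$ and $i$ are in different cells.

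Each stream in $O$ receives interference from a third cell, so $\mathbf A_{OK}\mathbf 1\le(1-\epsilon)\mathbf 1$. Since $\mathbf A_{KK}=\mathbf 0$, summing the columns of (9) in $K$ gives

$$\Lambda\le\kappa+(1-\Lambda)(1-\epsilon).$$

Thus $\Lambda<1/2$ as soon as $\kappa<\epsilon/2$. □

### G. Proof of Theorem 5

Algorithm B has the fixed point $\mathbf p=\mathbf p_*$, $m_j=s_j(\mathbf p_*)$. Near it, cell $k$ uses the second branch, and every other cell uses the first branch with a delayed value of $m_k$. So condition 1) of Definition 1 holds. For nearby noise, any nearby fixed point has $\mathbf p=\mathbf f(\mathbf p)/s_k(\mathbf p)$ and satisfies (3). This gives condition 3). Condition 2) will follow from the tolerance proved below.

Let $\mu$ be the deviation of $\log m_k$, and put $\mu_j(t)=\mu(t-d_{jk}(t))$. Let $\mathbf 1_j$ be the indicator vector of $\mathcal I_j$. The unforced linearization is

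$$\mathbf x(t+1)=\mathbf T\mathbf x(t)-\sum_{j\ne k}\mathbf 1_j\mu_j(t),\qquad \mu(t+1)=(1-\eta)\mu(t)+\eta\,\mathbf c^\top\mathbf A\mathbf x(t), \tag{22}$$

where, with $\boldsymbol\Pi=\mathbf I-\mathbf 1\mathbf c_K^\top$,

$$(\mathbf T\mathbf x)_O=(\mathbf A\mathbf x)_O,\qquad (\mathbf T\mathbf x)_K=(1-\theta)\mathbf x_K+\theta\boldsymbol\Pi(\mathbf A\mathbf x)_K .$$

The other smoothed loads are stable filters of $\mathbf x$ and do not feed back.

To prove tolerance of delay $D$, it suffices to show that every solution with delays at most $D$ tends to zero. Indeed, there are only finitely many one-slot transition matrices on histories. Every infinite product of them then has an initial segment of norm at most $1/2$. König's lemma bounds the length of the shortest such segment, which gives uniform geometric decay.

*Choice of $\theta$.* We show that $\rho(\mathbf T)<1$ for small $\theta$. The matrix

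$$\hat{\mathbf A}(z):=\mathbf A_{KK}+\mathbf A_{KO}(z\mathbf I-\mathbf A_{OO})^{-1}\mathbf A_{OK}$$

is bounded on $|z|\ge1$. Since $(\mathbf I-\mathbf A_{OO})^{-1}\mathbf A_{OK}\mathbf 1\le\mathbf 1$, the nonnegative matrix $\hat{\mathbf A}(1)$ has row sums at most $a$.

The range of $\boldsymbol\Pi$ is $\{\mathbf u:\mathbf c_K^\top\mathbf u=0\}$. On this subspace, $\min_l u_l\le0\le\max_l u_l$, and $\max_l u_l-\min_l u_l$ is a norm. The entries of $\hat{\mathbf A}(1)\mathbf u$ lie between $a\min_l u_l$ and $a\max_l u_l$, and $\boldsymbol\Pi$ shifts them all equally. Hence $\rho(\boldsymbol\Pi\hat{\mathbf A}(1))\le a<1$.

Suppose that $\mathbf T$ had eigenvalues $z$ with $|z|\ge1$ along a sequence $\theta\to0$. Eliminating $\mathbf x_O$ gives $z=1-\theta+\theta z'$, where $z'$ is an eigenvalue of $\boldsymbol\Pi\hat{\mathbf A}(z)$. Then $z\to1$, so eventually $|z'|<1$ and $|z|<1$, a contradiction. Fix $\theta$ with $\rho(\mathbf T)<1$. Below, $H_1,H_2,H_3$ depend only on the network and $\theta$.

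*A change of variable.* Define

$$G_j:=\mathbf c^\top\mathbf A(\mathbf I-\mathbf T)^{-1}\mathbf 1_j,\qquad \psi:=\mathbf c^\top\mathbf A(\mathbf I-\mathbf T)^{-1}\mathbf x,\qquad \nu:=\mu+\eta\psi .$$

For $j\ne k$, the vector $\mathbf u=(\mathbf I-\mathbf T)^{-1}\mathbf 1_j$ satisfies $\mathbf u_K=\boldsymbol\Pi(\mathbf A\mathbf u)_K$. Thus $\mathbf c^\top\mathbf u=0$, and $(\mathbf I-\mathbf A)\mathbf u=\mathbf 1_j-G_j\mathbf 1_k$. By (9), $G_j=\Lambda_j/\Lambda>0$. Therefore $G:=\sum_{j\ne k}G_j=(1-\Lambda)/\Lambda$. Substitution in (22) gives

$$\nu(t+1)=\nu(t)-\eta\Big(\mu(t)+\sum_{j\ne k}G_j\mu_j(t)\Big). \tag{23}$$

*Part (a).* Here $G<1$. Rewrite (23) as

$$\nu(t+1)=(1-\eta)\nu(t)+\eta\Big(\eta\psi(t)-\sum_{j\ne k}G_j\mu_j(t)\Big).$$

Take an initial history of norm at most one, and let $\bar\mu(t)=\max_{-D\le t'\le t}|\mu(t')|$. Stability of $\mathbf T$ gives $|\psi(t)|\le H_1(1+\bar\mu(t))$ and $\limsup|\psi|\le H_1\limsup|\mu|$, with $H_1$ independent of $D$ and $\eta$. Since $\mu=\nu-\eta\psi$,

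$$\bar\mu(t)\le1+|\nu(0)|+2\eta H_1+(G+2\eta H_1)\bar\mu(t).$$

If $G+2\eta H_1<1$, then $\mu$ is bounded. Taking upper limits in the recursion gives $\limsup|\mu|\le(G+2\eta H_1)\limsup|\mu|$. Thus $\mu\to0$, and then $\mathbf x\to\mathbf 0$. This holds for all $D$ and every sufficiently small fixed $\eta$.

*Part (b).* Assume $\eta\le\Lambda$. Since $1+G=1/\Lambda$, (23) can also be written as

$$\nu(t+1)=\Big(1-\frac\eta\Lambda\Big)\nu(t)+\frac{\eta^2}\Lambda\psi(t)-\eta\sum_{j\ne k}G_j\big(\mu_j(t)-\mu(t)\big). \tag{24}$$

Let $|\cdot|_1$ denote the sum of the norms of a sequence over a finite horizon $0\le t\le t_1$. Set

$$X=|\mathbf x|_1+|\mu|_1,\qquad Y=\max_{j\ne k}|\mu_j-\mu|_1,\qquad Y_0=\sum_{t=-D}^{-1}|\mu(t+1)-\mu(t)| .$$

Each increment of $\mu$ contributes to $\mu_j(t)-\mu(t)$ for at most $D$ values of $t$. So (22) gives $Y\le DY_0+\eta DX$. Stability of $\mathbf T$ and (24) give, respectively,

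$$|\mathbf x|_1\le H_2\big(\|\mathbf x(0)\|+|\mu|_1+Y\big),\qquad |\mu|_1\le|\nu(0)|/\eta+2\eta|\psi|_1+Y.$$

Combining these three estimates,

$$X\le H_3\big(\|\mathbf x(0)\|+|\mu(0)|/\eta+DY_0+\eta(D+1)X\big).$$

Take $\eta=\eta_0/(D+1)$ with $\eta_0\le\min\{\Lambda,1/(2H_3)\}$. Then, for every horizon,

$$X\le2H_3\big(\|\mathbf x(0)\|+(D+1)|\mu(0)|/\eta_0+DY_0\big). \tag{25}$$

Every solution is therefore summable, and the protocol tolerates delay $D$.

After a step $\mathbf e$, the new equilibrium is $\mathbf x_\infty=(\mathbf I-\mathbf A)^{-1}(\mathbf I-\mathbf 1\boldsymbol\lambda^\top)\mathbf e$ and $\mu_\infty=\boldsymbol\lambda^\top\mathbf e$, independently of $\eta$. The deviation from it obeys (22) with a constant initial history, so $Y_0=0$. The SINR error is $(\mathbf I-\mathbf A)(\mathbf x(t)-\mathbf x_\infty)$. Summing (25) over the $L$ coordinate vectors $\mathbf e$ gives $R\le H(D+1)$.

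*Part (c).* Conditions 1) and 3) of Definition 1 hold for Algorithm A by the argument used for Algorithm B. In its linearization, $x_K(t)=0$ for $t\ge1$. Hence, for $t\ge1$, $l\in\mathcal I_j$ and $j\ne k$,

$$x_l(t+1)=(\mathbf A_{OO}\mathbf x_O(t))_l-\mathbf A_{KO}\mathbf x_O(t-d_{jk}(t)).$$

Let $\mathbf u=(\mathbf I-\mathbf A_{OO})^{-1}\mathbf 1>\mathbf 0$. By (21), $\mathbf A_{KO}\mathbf u=G<1$. If $|\mathbf x_O|\le\mathbf u$ entrywise in the last $D+1$ slots, then

$$|\mathbf x_O(t+1)|\le\mathbf A_{OO}\mathbf u+G\mathbf 1=\mathbf u-(1-G)\mathbf 1 .$$

The maximum norm of the history, weighted by $\mathbf u$, thus contracts by a fixed factor every $D+1$ slots. This proves tolerance of every $D$, and the case $D=0$ gives condition 2). □
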